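\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\La}{\mathcal{L}_a}
\newcommand{\Lo}{\mathcal{L}_{\mathrm o}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Dom}{Dom}

\title[The square-root speedup, mode by mode]{The square-root speedup of underdamped Langevin dynamics, mode by mode, via a dimension-free averaging lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a convex potential and a suitable friction, underdamped Langevin dynamics relaxes at a rate comparable to the square root of the spectral gap of the overdamped generator $\Lo$. We ask whether it takes the square root of the whole operator $-\Lo$. Assuming that the Hessian of the potential is bounded by $M$, we bound the integrated autocorrelation $\Sigma_\gamma(\phi)$ of every position observable $\phi$ from above and below, for every friction $\gamma$, with universal constants. For $\gamma\ge\sqrt M$ the result is
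\[
 \Sigma_\gamma(\phi)\asymp\gamma\norm{(-\Lo)^{-1/2}\phi}^2+\norm{(-\Lo)^{-1/4}\phi}^2 .
\]
A mode with eigenvalue $\lambda\gg\gamma^2+M^{3/2}/\gamma$ has correlation time $(1+o(1))\sqrt{\pi/(2\lambda)}$, uniformly in the potential and the dimension, and this threshold is optimal. The proof uses a modified $L^2$ functional whose corrector couples all Hermite degrees in the velocity. It also gives a half-derivative velocity averaging lemma for the Hamiltonian flow with the sharp, dimension-free constant $\sqrt{2\pi}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X_t,V_t)\in\RR^d\times\RR^d$ solve the Langevin equation with friction $\gamma>0$,
\[
 \mathrm dX_t=V_t\ud t,\qquad
 \mathrm dV_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud W_t .
\]
Our standing assumptions are that $U\in C^2(\RR^d)$ tends to infinity at infinity, that $e^{-U}$ is integrable, and that
\begin{equation}\label{eq:hess}
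 -K\,\mathrm{Id}\le\nabla^2U\le M\,\mathrm{Id}\qquad\text{for some }0\le K\le M .
\end{equation}
The Gibbs measure is $\mu=\mu_x\otimes\kappa$, with $\mu_x\propto e^{-U}\mathrm dx$ and $\kappa$ the standard Gaussian. Norms and inner products are those of the real space $L^2(\mu)$. The subscript in $L^2_0$ indicates mean zero, and $\Pi_v$ is the velocity average, that is, the orthogonal projection onto $L^2(\mu_x)$. The letters $c,C$ denote positive universal constants.

The generator is $\mc L=\La+\gamma\mc L_s$, where
\[
 \La=v\cdot\nabla_x-\nabla U\cdot\nabla_v,\qquad \mc L_s=\Delta_v-v\cdot\nabla_v .
\]
We compare it with the overdamped operator
\[
 H:=-\Lo=-\Delta_x+\nabla U\cdot\nabla_x .
\]
Each operator is understood as the closure of its restriction to $C_c^\infty$. Then $H$ is self-adjoint \cite{BKR}, and $\mc L$ generates a contraction semigroup \cite[Theorem~3.5]{GS}. The operator $\La$ is skew-adjoint, because its flow is complete and preserves both $\mu$ and $C^1_c$.

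Suppose that $\mu_x$ satisfies a Poincar\'e inequality, so that $H\ge m>0$ on $L^2_0(\mu_x)$. Using only the lower bound in \eqref{eq:hess}, Fan--Li--Lu \cite{FLL} prove that $e^{t\mc L}$ decays exponentially on $L^2_0(\mu)$ at a rate at least
\begin{equation}\label{eq:FLL}
 c\,\frac{\gamma m}{\gamma^2+K+m}.
\end{equation}
For $K=0$ and $\gamma=\sqrt m$, this is of order $\sqrt m$. Their tool is the shifted corrector $\mc A_\alpha=(\alpha+H)^{-1}(\La\Pi_v)^*$, which they explain by its action on an arbitrary eigenfunction of $H$. Yet only the lowest eigenvalue survives in \eqref{eq:FLL}. This suggests a question: \emph{does the dynamics take the square root of every eigenvalue of $H$, uniformly in the dimension?}

We measure the relaxation of an observable $\phi\in L^2_0(\mu_x)$ by
\[
 \Sigma_\gamma(\phi):=\int_0^\infty\mathbb E_\mu\bigl[\phi(X_0)\phi(X_t)\bigr]\ud t=\ip{\phi}{(-\mc L)^{-1}\phi}.
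\]
This is half the asymptotic variance of the time averages of $\phi(X_t)$. When $\norm\phi=1$ it is the correlation time of $\phi$. Its overdamped counterpart is $\ip\phi{H^{-1}\phi}$. The answer involves two scales,
\[
 \nu_*:=\max\{\gamma,\sqrt M\},\qquad \alpha_*:=\nu_*^3/\gamma\ge\nu_*^2,
\]
and two profiles,
\[
 \tau_-(\lambda):=\begin{cases}\dfrac\gamma\lambda,&\lambda<\nu_*^2,\\[8pt]
 \dfrac1{\sqrt\lambda}\Bigl(1+\dfrac{\alpha_*}\lambda\Bigr)^{-1},&\lambda\ge\nu_*^2,\end{cases}
 \qquad
 \tau_+(\lambda):=\begin{cases}\dfrac{\gamma^2+K+\lambda}{\gamma\lambda},&\lambda<\nu_*^2,\\[8pt]
 \dfrac1{\sqrt\lambda}\Bigl(1+\dfrac{\alpha_*}\lambda\Bigr),&\lambda\ge\nu_*^2.\end{cases}
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hess}, and let $\mu_x$ satisfy a Poincar\'e inequality. The following hold for every $\gamma>0$, with constants independent of $d$, $U$, $m$ and $\gamma$.
\begin{enumerate}
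\item[\textup{(i)}] For every $f\in L^2_0(\mu)$,
\[
 \int_0^\infty\norm{\tau_+(H)^{-1/2}\,\Pi_ve^{t\mc L}f}^2\ud t\le C\norm f^2 .
\]
\item[\textup{(ii)}] For every $\phi\in L^2_0(\mu_x)$,
\[
 c\,\ip\phi{\tau_-(H)\phi}\le\Sigma_\gamma(\phi)\le C\,\ip\phi{\tau_+(H)\phi}.
\]
\item[\textup{(iii)}] If $\phi=\mathbf 1_{[\lambda,\infty)}(H)\phi$ for some $\lambda\ge\alpha_*$, then
\[
 \Bigl|\Sigma_\gamma(\phi)-\sqrt{\tfrac\pi2}\,\ip\phi{H^{-1/2}\phi}\Bigr|
 \le C\Bigl(\frac{\alpha_*}\lambda\Bigr)^{1/6}\ip\phi{H^{-1/2}\phi}.
\]
\end{enumerate}
\end{theorem}

\begin{coro}[Matching bounds]\label{cor:match}
\textup{(a)} Under the assumptions of Theorem~\ref{thm:main}, if $\gamma\ge\sqrt M$, then for all $\phi\in L^2_0(\mu_x)$,
\[
 c\,\ip\phi{(\gamma H^{-1}+H^{-1/2})\phi}\le\Sigma_\gamma(\phi)\le C\,\ip\phi{(\gamma H^{-1}+H^{-1/2})\phi}.
\]
\textup{(b)} For $K=0$, both profiles are optimal at every friction. Given $\gamma,M,\lambda>0$, there is a quadratic potential satisfying \eqref{eq:hess} with a unit eigenfunction $H\phi=\lambda\phi$ such that $\Sigma_\gamma(\phi)\ge c\,\tau_+(\lambda)$. There is another such pair with $\Sigma_\gamma(\phi)\le C\tau_-(\lambda)$.
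\end{coro}

Below $\nu_*^2$, the rate $1/\tau_+(\lambda)$ is \eqref{eq:FLL} with $\lambda$ in place of $m$, and it never exceeds $\gamma$. Far above $\alpha_*$, the correlation time is asymptotically $\sqrt{\pi/(2\lambda)}$, whatever the friction and the potential. By Corollary~\ref{cor:match}(b), the order of this threshold cannot be lowered. In particular the upper Hessian bound, which \cite{FLL} does not need, cannot be dropped here. We do not claim that the exponent $1/6$ is optimal, nor the dependence on $K$ when $\gamma^2<K$.

The estimate behind Theorem~\ref{thm:main} concerns the Hamiltonian flow alone and needs no Poincar\'e inequality.

\begin{theorem}[Dimension-free velocity averaging]\label{thm:avg}
Assume \eqref{eq:hess} and let $\nu\ge\sqrt M$. For every $f\in\Dom(\La)$,
\begin{equation}\label{eq:avg}
 \norm{(\nu^2+H)^{1/4}\Pi_vf}^2\le\sqrt{2\pi}\,\norm f\,\norm{\La f}+3\nu\norm f^2 .
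\end{equation}
There is no $U$ for which $\sqrt{2\pi}$ can be lowered, even if $3\nu$ is replaced by a larger constant. Moreover, as quadratic forms on $L^2(\mu_x)$,
\begin{equation}\label{eq:hmc}
 \tfrac1{14}(\nu^2+H)^{-1/2}\le\Pi_v(\nu-\La)^{-1}\Pi_v\le8\,(\nu^2+H)^{-1/2}.
\end{equation}
\end{theorem}

The operator $\nu\Pi_v(\nu-\La)^{-1}\Pi_v$ is the transition operator of exact Hamiltonian Monte Carlo with an exponential integration time of mean $1/\nu$. By \eqref{eq:hmc}, it is comparable to $(1+H/\nu^2)^{-1/2}$ in every dimension.

\subsection*{Related work}
The rate \eqref{eq:FLL} is due to Cao--Lu--Wang \cite{CLW}, and \cite{FLL} derives it within the framework of Dolbeault--Mouhot--Schmeiser \cite{DMS}. Bernard et al.\ \cite{BFLS} bound $\mc L^{-1}$ through a Schur complement. Eberle--L\"orler \cite{EL1,EL2} estimate relaxation times from both sides, and Ye--Wang--Zhang \cite{YWZ} estimate the normalized asymptotic variance. Such estimates describe the slowest observables. The part of Theorem~\ref{thm:main} below $\nu_*^2$ is a routine variant of the arguments in \cite{BFLS,FLL}. What is new is the part above $\nu_*^2$, together with Theorem~\ref{thm:avg}.

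The gain of half a derivative for free transport goes back to Golse--Lions--Perthame--Sentis \cite{GLPS}. Treating a force as a source term gives a quarter of a derivative \cite{DL}. For smooth coefficients, the half derivative was recovered locally by G\'erard--Golse \cite{GG} and Berthelin--Junca \cite{BJ}. See also \cite{HK} for $L^1$ compactness with Lipschitz forces, and \cite{AGV} for recent quantitative results with spatially dependent fields. These works fix the dimension. We know of no earlier averaging lemma with a force that gains half a derivative with a dimension-free constant, or that identifies the sharp constant.

Three ideas in the proof are borrowed. Jabin--Lin--Tadmor \cite{JLT} and Ars\'enio--Lerner \cite{AL} prove averaging lemmas for free transport using a bounded multiplier with a positive commutator. Our corrector $\mc Q$ is a Hermite analogue of the Fourier multiplier in \cite{JLT}. Lemma~\ref{lem:pestov} is a Gaussian analogue of the Pestov identity and of the Beurling transform bounds of Paternain--Salo--Uhlmann \cite{PSU}. Finally, the operator $\mc B$ in Lemma~\ref{lem:shift} is a rescaled and shifted form of H\'erau's corrector \cite{Her}.

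\section{A modified $L^2$ functional with Wallis weights}\label{sec:corr}

Write $N:=-\mc L_s$. Let $\mc V_n=\ker(N-n)$ be the space of functions of Hermite degree $n$ in $v$, and let $f_n$ be the component of $f$ in $\mc V_n$. Thus $f_0=\Pi_vf$ and $\norm{\nabla_vf}^2=\sum_nn\norm{f_n}^2$. The operator $H$ acts in the $x$ variable, so it commutes with $N$ and $\nabla_v$. Scalar operators act componentwise on vector-valued functions.

With $\nabla_x^*=-\nabla_x+\nabla U$ and $\nabla_v^*=-\nabla_v+v$, we have
\[
 \La=D-D^*,\qquad D:=\nabla_v^*\cdot\nabla_x,\qquad D^*:=\nabla_x^*\cdot\nabla_v .
\]
The operator $D$ raises the Hermite degree by one, and $D^*$ lowers it by one. In particular,
\begin{equation}\label{eq:slow}
 \Pi_v\mc Lf=\Pi_v\La f=-D^*f_1,\qquad \mc A_\alpha f=(\alpha+H)^{-1}D^*f_1 .
\end{equation}
For a parameter $\nu\ge\sqrt M$ and a shift $\alpha>0$, we set
\begin{equation}\label{eq:ops}
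\begin{gathered}
 J:=\nu^2+H,\qquad \Lambda:=H+\nu^2N,\qquad S:=\nu^2+\Lambda,\\
 R_\alpha:=(\alpha+\Lambda)^{-1},\qquad P_\alpha:=(\Lambda R_\alpha)^{1/2}.
\end{gathered}
\end{equation}
All of these are functions of the commuting pair $(H,N)$.

We now motivate the corrector. On a mode with eigenvalue $\lambda$, the operator $\mc A_\alpha\La\Pi_v$ acts as $\lambda/(\alpha+\lambda)$, which is at most $1$. To gain $\sqrt\lambda$ with a bounded corrector, one can superpose the shifts:
\[
 \frac1\pi\int_0^\infty\mc A_{\nu^2+s}\,\frac{\mathrm ds}{\sqrt s}=J^{-1/2}\Pi_vD^* .
\]
However, the cross term between $f_0$ and $f_2$ is then also of order $\sqrt\lambda$, and the friction cannot absorb it. We compensate with a second corrector, between degrees $1$ and $2$, then with a third, and so on through all degrees.

The weights come from the Wallis integrals. Let
\[
 w_n:=\int_0^{\pi/2}\sin^n\theta\ud\theta,\qquad
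 b_n:=\int_0^{\pi/2}\frac{\sin^n\theta}{1+\sin\theta}\ud\theta .
\]
Both sequences are positive and decreasing, $w_0=\pi/2$, $w_1=1$, and
\begin{equation}\label{eq:wallis}
 b_n+b_{n+1}=w_n,\qquad (n+2)w_{n+2}=(n+1)w_n,\qquad (n+1)w_nw_{n+1}=\tfrac\pi2 .
\end{equation}
Let $b_N$ act on $\mc V_n$ as multiplication by $b_n$. Our corrector is
\begin{equation}\label{eq:Q}
 \mc Q:=S^{-1/4}QS^{-1/4},\qquad Q:=b_ND+D^*b_N .
\end{equation}
The second relation in \eqref{eq:wallis} makes the leading losses and gains cancel at every positive degree. The third gives $\norm{\mc Q}\le\sqrt{\pi/2}$, which produces the sharp constants.

The functional used for Theorem~\ref{thm:main} combines $\mc Q$ with two resolvent correctors, whose shifts are $\gamma^2+K$ and $\alpha_*$. Thus positive shifts are useful here, although $\alpha=0$ is the best choice in \cite{FLL}.

\section{Proofs of the main results}\label{sec:proof}

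Let $\mc D_c$ consist of the polynomials in $v$ with coefficients in $C_c^\infty(\RR^d)$. For $k=1,2$, let $\mc D^k$ consist of those with coefficients in $\Dom(H^{k/2})$. Since $C_c^\infty$ is a core for $H^{k/2}$, every element of $\mc D^k$ is a limit in the corresponding graph norm of elements of $\mc D_c$ of bounded degree. We also use Bochner's inequality (see \cite[Section~3]{FLL}):
\begin{equation}\label{eq:bochner}
 \norm{\nabla_x^2h}^2\le\norm{Hh}^2+K\norm{\nabla_xh}^2,\qquad h\in\Dom(H).
\end{equation}
By approximation, it shows that each $\partial_{x_i}$ maps $\mc D^2$ into $\mc D^1$.

\subsection*{Bounds on the transport operator}

\begin{lemma}\label{lem:pestov}
For $f\in\mc D^1$,
\begin{equation}\label{eq:pestov}
 \norm{Df}^2-\norm{D^*f}^2=\norm{\nabla_xf}^2-\ip{\nabla^2U\,\nabla_vf}{\nabla_vf}.
\end{equation}
If in addition $f\in\mc V_n$, then
\begin{equation}\label{eq:beurling}
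 \norm{Df}^2\le(n+1)\norm{\nabla_xf}^2,\qquad
 \norm{D^*f}^2\le\frac n{n+1}\norm{Df}^2+nM\norm f^2 .
\end{equation}
For $h\in\Dom(H)$ and $|s|\le\frac12$,
\begin{equation}\label{eq:riesz}
 \norm{J^{s-1/2}Hh}\le\norm{J^s\nabla_xh}\le\norm{J^{s+1/2}h}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f\in\mc D_c$ and $T:=\sum_{i,j}\ip{\partial_{x_i}\partial_{v_j}f}{\partial_{x_j}\partial_{v_i}f}$. The relations $[\partial_{v_i},\partial_{v_j}^*]=\delta_{ij}$ and $[\partial_{x_i},\partial_{x_j}^*]=\partial_{ij}U$ give
\[
 \norm{Df}^2=T+\norm{\nabla_xf}^2,\qquad \norm{D^*f}^2=T+\ip{\nabla^2U\,\nabla_vf}{\nabla_vf}.
\]
This proves \eqref{eq:pestov}. If $f\in\mc V_n$, then $T\le\norm{\nabla_v\nabla_xf}^2=n\norm{\nabla_xf}^2$, and hence $T\le\frac n{n+1}\norm{Df}^2$. This proves \eqref{eq:beurling}. Both statements pass to $\mc D^1$ by approximation.

For $s=\frac12$, the right inequality in \eqref{eq:riesz} follows from \eqref{eq:bochner} and $K\le\nu^2$. For $s=-\frac12$, it is dual to $\norm{\nabla_x^*\cdot Z}\le\norm{J^{1/2}Z}$, which follows from \eqref{eq:beurling} applied to $v\cdot Z(x)$. Interpolation in the Hilbert scale of $J$ gives the intermediate values of $s$. The left inequality then follows from
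\[
 |\ip{Hh}g|=|\ip{\nabla_xh}{\nabla_xg}|\le\norm{J^s\nabla_xh}\,\norm{J^{1/2-s}g},\qquad g\in\Dom(H).\qedhere
\]
\end{proof}

A cutoff in $v$ and \eqref{eq:beurling} show that $\mc D^1$ lies in the domains of $\mc L$ and $\La$. On $\mc D_c$, both graph norms are bounded by a multiple of $\norm{(N+1)f}+\norm{(N+1)\nabla_xf}$. The Hermite expansion of a function in $C_c^\infty(\RR^{2d})$ therefore converges in these graph norms. Hence $\mc D^1$ is a core for both operators. We write
\[
 \mc E(f):=-\ip{\mc Lf}f,\qquad f\in\Dom(\mc L),
\]
so that $\mc E(f)=\gamma\norm{\nabla_vf}^2$ on $\mc D^1$.

\begin{lemma}\label{lem:comm}
For $f\in\mc D^1$, $g\in L^2(\mu)$ and $\alpha>0$,
\begin{equation}\label{eq:commR}
 |\ip{[\La,R_\alpha]f}g|\le2\nu\,\norm{\Lambda^{1/2}R_\alpha f}\,\norm{\Lambda^{1/2}R_\alpha g}.
\end{equation}
Moreover, there is a function $Ef\in L^2(\mu)$ such that
\begin{equation}\label{eq:commS}
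 \La S^{-1/4}f=S^{-1/4}(\La f+Ef),\qquad \norm{Ef}\le\frac\nu{\sqrt\pi}\norm f .
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:brackets}
 \nabla_x\La=\La\nabla_x-\nabla^2U\,\nabla_v,\qquad \nabla_v\La=\La\nabla_v+\nabla_x .
\end{equation}
Put $W=\nu^2\,\mathrm{Id}-\nabla^2U$, so that $0\le W\le2\nu^2$. For $F,G\in\mc D_c$, and then for $F,G\in\mc D^2$, the antisymmetry of $\La$ gives
\[
 \ip{\La F}{(\alpha+\Lambda)G}+\ip{(\alpha+\Lambda)F}{\La G}
 =\ip{W\nabla_vF}{\nabla_xG}+\ip{\nabla_xF}{W\nabla_vG}.
\]
The right side is at most $2\nu\norm{\Lambda^{1/2}F}\norm{\Lambda^{1/2}G}$ in absolute value. Taking $F=R_\alpha f$ and $G=R_\alpha g$ proves \eqref{eq:commR} for $g\in\mc D^1$, and hence for all $g$.

Next, $S^{-1/4}=\frac1{\sqrt2\,\pi}\int_0^\infty s^{-1/4}(s+S)^{-1}\ud s$. Applied to $f$, this integral converges in the graph norm of $H^{1/2}$. For $g\in\Dom(S^{1/4})$, \eqref{eq:commR} and the Cauchy--Schwarz inequality bound $|\ip{[\La,S^{-1/4}]f}{S^{1/4}g}|$ by
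\[
 \frac{\sqrt2\,\nu}\pi\Bigl(\int_0^\infty\norm{S^{1/2}(s+S)^{-1}f}^2\ud s\Bigr)^{1/2}
 \Bigl(\int_0^\infty\norm{S^{3/4}(s+S)^{-1}g}^2\frac{\mathrm ds}{\sqrt s}\Bigr)^{1/2}.
\]
By the spectral theorem, the two integrals equal $\norm f^2$ and $\frac\pi2\norm g^2$. Thus $[\La,S^{-1/4}]f$ lies in $\Dom(S^{1/4})$, and $Ef:=S^{1/4}[\La,S^{-1/4}]f$ satisfies \eqref{eq:commS}.
\end{proof}

\subsection*{Bounds on the correctors}
The next lemma is the main step.

\begin{lemma}\label{lem:Q}
The operator $\mc Q$ extends to a symmetric operator on $L^2(\mu)$ with $\norm{\mc Q}\le\sqrt{\pi/2}$. For $f\in\mc D^1$,
\begin{align}
 2\ip{Nf}{\mc Qf}&\le\sqrt{2\pi}\,\norm{\nabla_vf}^2+\norm{f}^2,\label{eq:NQ}\\
 \norm{J^{1/4}f_0}^2&\le2\ip{\La f}{\mc Qf}+3\nu\norm f^2,\label{eq:R1}\\
 \norm{J^{1/4}f_0}^2+\tfrac\pi2\norm{J^{-1/4}\Pi_v\La f}^2&\le2\ip{(1-\Pi_v)\La f}{\mc Qf}+5\nu\norm f^2.\label{eq:R2}
\end{align}
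\end{lemma}

\begin{proof}
Let $F=S^{-1/4}f\in\mc D^1$. By \eqref{eq:riesz} with $s=-\frac14$, and since $J\le S$,
\[
 |\ip{DF_n}{F_{n+1}}|=|\ip{J^{-1/4}\nabla_xF_n}{J^{1/4}\nabla_vF_{n+1}}|\le\sqrt{n+1}\,\norm{f_n}\norm{f_{n+1}}.
\]
The third relation in \eqref{eq:wallis} then gives
\begin{equation}\label{eq:schur}
 2|\ip{DF_n}{F_{n+1}}|\le\sqrt{\frac\pi2}\Bigl(\frac{\norm{f_n}^2}{w_n}+\frac{\norm{f_{n+1}}^2}{w_{n+1}}\Bigr).
\end{equation}
We have
\[
 \ip f{\mc Qf}=2\sum_{n\ge0}b_{n+1}\ip{DF_n}{F_{n+1}},\qquad
 \ip{Nf}{\mc Qf}=\sum_{n\ge0}(2n+1)b_{n+1}\ip{DF_n}{F_{n+1}}.
\]
Insert \eqref{eq:schur} in these sums. The norm bound follows from $b_n+b_{n+1}=w_n$. The bound \eqref{eq:NQ} follows from $b_1\le w_0/2$ and from $(2n+1)b_{n+1}+(2n-1)b_n\le2nw_n$ for $n\ge1$.

Now put $p_n=DF_{n-1}$ and $q_n=D^*F_{n+1}$, with $p_0=0$. Then $(\La F)_n=p_n-q_n$ and $(QF)_n=b_np_n+b_{n+1}q_n$, so
\[
 2\ip{(\La F)_n}{(QF)_n}=w_n\bigl(\norm{p_n}^2-\norm{q_n}^2\bigr)+(b_n-b_{n+1})\norm{p_n-q_n}^2 .
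\]
The last term is nonnegative. Summing over $n\ge0$ and over $n\ge1$, respectively, we get
\begin{equation}\label{eq:sums}
 2\ip{\La F}{QF}\ge\Theta,\qquad 2\ip{(1-\Pi_v)\La F}{QF}\ge\Theta+\tfrac\pi2\norm{q_0}^2,
\end{equation}
where
\[
 \Theta:=\norm{\nabla_xF_0}^2+\sum_{n\ge1}\bigl(w_{n+1}\norm{DF_n}^2-w_{n-1}\norm{D^*F_n}^2\bigr).
\]
The ratio $w_{n+1}/w_{n-1}=n/(n+1)$ is exactly the constant in \eqref{eq:beurling}. Hence the $n$th summand is at least $-\nu^2nw_{n-1}\norm{F_n}^2$. Furthermore,
\[
 nw_{n-1}=(n+1)w_{n+1}\le(n+1)\sqrt{w_nw_{n+1}}=\sqrt{\tfrac\pi2(n+1)},\qquad
 \norm{F_n}^2\le\frac{\norm{f_n}^2}{\nu\sqrt{n+1}} .
\]
Also $\norm{\nabla_xF_0}^2=\norm{J^{1/4}f_0}^2-\nu^2\norm{F_0}^2\ge\norm{J^{1/4}f_0}^2-\nu\norm{f_0}^2$. Therefore
\[
 \Theta\ge\norm{J^{1/4}f_0}^2-\sqrt{\pi/2}\;\nu\norm f^2 .
\]
By \eqref{eq:commS}, the left sides in \eqref{eq:sums} differ from $2\ip{\La f}{\mc Qf}$ and $2\ip{(1-\Pi_v)\La f}{\mc Qf}$, respectively, by at most $2\norm{Ef}\norm{\mc Qf}\le\sqrt2\,\nu\norm f^2$. Since $\sqrt{\pi/2}+\sqrt2<3$, this proves \eqref{eq:R1}.

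For \eqref{eq:R2}, let $z=J^{-1/4}D^*f_1=-J^{-1/4}\Pi_v\La f$. Applying $\Pi_v$ to \eqref{eq:commS} gives $q_0=z-J^{-1/4}\Pi_vEf$. The first bound in \eqref{eq:beurling} and duality give $\norm{J^{-1/4}z}\le\norm{f_1}$. Thus
\[
 \tfrac\pi2\norm{q_0}^2\ge\tfrac\pi2\norm z^2-\pi\norm{f_1}\norm{Ef}\ge\tfrac\pi2\norm z^2-\sqrt\pi\,\nu\norm f^2 .
\]
Since $3+\sqrt\pi<5$, \eqref{eq:R2} follows.
\end{proof}

We turn to the two resolvent correctors. The first handles low frequencies. The second will absorb the error terms of Lemma~\ref{lem:Q}.

\begin{lemma}\label{lem:shift}
Let $\beta=\gamma^2+K$ and $\mc A:=\mc A_\beta+\mc A_\beta^*$. Let $\nu\ge\nu_*$, $\alpha=\nu^3/\gamma$ and $\mc B:=DR_\alpha+R_\alpha D^*$. Then $\mc A$ and $\mc B$ extend to symmetric operators with $\norm{\mc A}\le1/\gamma$ and $\norm{\mc B}\le2/\nu$. For $f\in\Dom(\mc L)$,
\begin{align}
 \gamma\ip{f_0}{H(\beta+H)^{-1}f_0}&\le2\gamma\ip{\mc Lf}{\mc Af}+4\mc E(f),\label{eq:A}\\
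 \nu\norm{P_\alpha f}^2&\le2\nu\ip{\mc Lf}{\mc Bf}+17\mc E(f).\label{eq:B}
\end{align}
If $\mc Lf\in\mc V_0$, then $\ip{\mc Lf}{\mc Af}\le0$ and $\ip{\mc Lf}{\mc Bf}\le0$.
\end{lemma}

\begin{proof}
Write $R=R_\alpha$ and $P=P_\alpha$. We have $\norm{\mc A_\beta}\le\sup_{\lambda\ge0}\sqrt\lambda/(\beta+\lambda)\le1/(2\gamma)$. By \eqref{eq:beurling} and $\alpha\ge\nu^2$,
\begin{equation}\label{eq:DR}
 \norm{DRf_n}\le\Bigl(\frac{n+1}{\alpha+n\nu^2}\Bigr)^{1/2}\norm{Pf_n}\le\frac1\nu\norm{Pf_n}.
\end{equation}
This gives the norm bounds. By \eqref{eq:slow} and continuity, $\Pi_v\mc Af=-(\beta+H)^{-1}\Pi_v\mc Lf$ and $\Pi_v\mc Bf=-(\alpha+H)^{-1}\Pi_v\mc Lf$ on $\Dom(\mc L)$, which proves the last assertion. It remains to prove \eqref{eq:A} and \eqref{eq:B} on the core $\mc D^1$.

For \eqref{eq:A} we follow \cite{FLL}. Let $h=(\beta+H)^{-1}f_0$ and $X^2=\ip{f_0}{Hh}=\norm{Hh}^2+\beta\norm{\nabla_xh}^2$. Since $\mc A_\beta^*f=Dh$,
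\[
 \ip{\mc Lf}{\mc Af}=X^2-\ip{f_2}{D^2h}-\gamma\ip{f_1}{Dh}-\norm{(\beta+H)^{-1/2}D^*f_1}^2 .
\]
By \eqref{eq:beurling} and \eqref{eq:bochner}, $\norm{D^2h}^2+\gamma^2\norm{Dh}^2\le2X^2$. The last norm in the display is at most $\norm{f_1}$. Hence
\[
 \ip{\mc Lf}{\mc Af}\ge X^2-\sqrt2\,X\norm{\nabla_vf}-\norm{\nabla_vf}^2\ge\tfrac12X^2-2\norm{\nabla_vf}^2,
\]
which is \eqref{eq:A}.

For \eqref{eq:B}, put $Y^2=\mc E(f)/\nu=\nu^2\alpha^{-1}\norm{\nabla_vf}^2$. From $\La=D-D^*$ we obtain
\[
 \ip{\La f}{\mc Bf}=\ip{Df}{DRf}-\ip{D^*f}{D^*Rf}-\ip{[\La,R]f}{D^*f}.
\]
By polarization of \eqref{eq:pestov}, the first two terms add up to
\[
 \ip f{HRf}-\ip{\nabla^2U\,\nabla_vf}{\nabla_vRf}\ge\norm{Pf}^2-2Y^2 .
\]
By \eqref{eq:beurling} and duality, $\norm{R^{1/2}D^*f}\le\norm{\nabla_vf}$. So \eqref{eq:commR} bounds the commutator term by $2\nu\alpha^{-1/2}\norm{Pf}\norm{\nabla_vf}=2Y\norm{Pf}$. Finally, \eqref{eq:DR} and $\gamma\le\nu$ give
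\[
 \gamma\ip{Nf}{\mc Bf}\le\frac\gamma\nu\norm{Pf_0}\norm{f_1}+\frac\gamma\nu\sum_{n\ge1}(2n+1)\norm{f_n}\norm{f_{n+1}}\le Y\norm{Pf}+2Y^2 .
\]
Altogether, $\ip{\mc Lf}{\mc Bf}\ge\norm{Pf}^2-3Y\norm{Pf}-4Y^2\ge\frac12\norm{Pf}^2-\frac{17}2Y^2$.
\end{proof}

The estimate \eqref{eq:B} controls $\nu\norm{P_\alpha f}^2$, whereas the errors in Lemma~\ref{lem:Q} have size $\nu\norm f^2$. We therefore apply Lemma~\ref{lem:Q} after the $\RR^{1+d}$-valued high-pass filter
\[
 \mc Ff:=\bigl(\Lambda R_\alpha f,\ \sqrt\alpha\,\nabla_xR_\alpha f\bigr).
\]
This filter preserves the Hermite degree and the class $\mc D^1$, and $\norm{\mc Ff}\le\norm{P_\alpha f}\le\norm f$. For $h\in L^2(\mu_x)$, apply the left inequality in \eqref{eq:riesz} to $(\alpha+H)^{-1}h$ and use $J+\alpha\ge H+\alpha$. This gives
\begin{equation}\label{eq:Flow}
 \norm{J^s\mc Fh}\ge\norm{J^{s-1/2}H(\alpha+H)^{-1/2}h},\qquad s=\pm\tfrac14,
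\end{equation}
where the left side may be infinite.

\begin{lemma}\label{lem:filter}
Let $\nu\ge\nu_*$, let $\alpha>0$ be arbitrary, and set $\widetilde{\mc Q}:=2\mc Q-\sqrt{2\pi}$. For $f\in\Dom(\mc L)$,
\begin{align}
 \norm{J^{1/4}\mc Ff_0}^2&\le\ip{\mc Lf}{\mc F^*\widetilde{\mc Q}\mc Ff}+C\nu\norm{P_\alpha f}^2,\label{eq:F1}\\
 \norm{J^{1/4}\mc Ff_0+\sqrt{\pi/2}\,J^{-1/4}\mc F\Pi_v\mc Lf}^2&\le C\norm{(1-\Pi_v)\mc Lf}\norm f+C\nu\norm{P_\alpha f}^2,\label{eq:F2}\\
 -\ip{\mc F\mc Lf}{\mc Ff}&\le\mc E(f)+3\nu\norm{P_\alpha f}^2.\label{eq:F3}
\end{align}
\end{lemma}

\begin{proof}
Let $g\in\mc D^1$. Substitute $\La g=\mc Lg+\gamma Ng$ in \eqref{eq:R1}, and use \eqref{eq:NQ} and $\gamma\le\nu$. This gives
\begin{equation}\label{eq:R1L}
 \norm{J^{1/4}g_0}^2\le\ip{\mc Lg}{\widetilde{\mc Q}g}+4\nu\norm g^2 .
\end{equation}
The same substitution in \eqref{eq:R2} produces, on the right side, the term
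\[
 \sqrt{2\pi}\,\mc E(g)=-2\sqrt{\pi/2}\,\ip{\Pi_v\mc Lg}{g_0}-\sqrt{2\pi}\,\ip{(1-\Pi_v)\mc Lg}g .
\]
Its first part completes the square on the left side of \eqref{eq:R2}, so
\begin{equation}\label{eq:R2L}
 \norm{J^{1/4}g_0+\sqrt{\pi/2}\,J^{-1/4}\Pi_v\mc Lg}^2\le\ip{(1-\Pi_v)\mc Lg}{\widetilde{\mc Q}g}+6\nu\norm g^2 .
\end{equation}

Now let $f\in\mc D^1$ and $k=[\La,R_\alpha]f$. By \eqref{eq:commR} and duality,
\[
 \norm{(\alpha+\Lambda)^{1/2}k}\le2\nu\alpha^{-1/2}\norm{P_\alpha f}.
\]
Since $\Lambda R_\alpha=1-\alpha R_\alpha$, \eqref{eq:brackets} gives
\[
 e:=\mc L\mc Ff-\mc F\mc Lf=\bigl(-\alpha k,\ \sqrt\alpha\,\nabla_xk\bigr)+\bigl(0,\ \sqrt\alpha\,\nabla^2U\,\nabla_vR_\alpha f\bigr).
\]
The two summands have norms at most $2\nu\norm{P_\alpha f}$ and $\nu\norm{P_\alpha f}$. Thus
\[
 \norm e\le3\nu\norm{P_\alpha f},\qquad \norm{J^{-1/4}e}^2\le9\nu\norm{P_\alpha f}^2 .
\]
Apply \eqref{eq:R1L} and \eqref{eq:R2L} to each component of $\mc Ff$, sum over the components, and insert $\mc L\mc Ff=\mc F\mc Lf+e$. Since $\norm{\widetilde{\mc Q}}\le2\sqrt{2\pi}$ and $\norm{\mc Ff}\le\norm{P_\alpha f}$, we obtain \eqref{eq:F1} and \eqref{eq:F2}. The bound \eqref{eq:F3} follows from
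\[
 -\ip{\mc F\mc Lf}{\mc Ff}=\gamma\sum_nn\norm{\mc Ff_n}^2+\ip e{\mc Ff}.
\]
In all three inequalities, the right side is continuous and the left side is lower semicontinuous in the graph norm of $\mc L$. They therefore extend to $\Dom(\mc L)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
Take $\nu=\nu_*$. In parts (i) and (ii), take $\alpha=\alpha_*$. For $\lambda\ge\nu_*^2$ we have $\nu_*^2+\lambda\le2\lambda$. Hence \eqref{eq:Flow} gives, for $h\in L^2_0(\mu_x)$,
\begin{align}
 \norm{\tau_+(H)^{-1/2}h}^2&\le\gamma\ip h{H(\beta+H)^{-1}h}+\sqrt2\,\norm{J^{1/4}\mc Fh}^2,\label{eq:tp}\\
 \ip h{\tau_-(H)h}&\le\gamma\ip h{H^{-1}h}+2\sqrt2\,\norm{J^{-1/4}\mc Fh}^2.\label{eq:tm}
\end{align}

(i) Combine \eqref{eq:tp} with \eqref{eq:A}, \eqref{eq:F1} and \eqref{eq:B}. For $f\in\Dom(\mc L)\cap L^2_0(\mu)$, we get
\[
 \norm{\tau_+(H)^{-1/2}f_0}^2\le\ip{\mc Lf}{\mc Mf},\qquad
 \mc M:=2\gamma\mc A-4+\sqrt2\,\mc F^*\widetilde{\mc Q}\mc F+C(2\nu\mc B-17).
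\]
The operator $\mc M$ is symmetric, and its norm is bounded by a universal constant. For a small universal $\varepsilon>0$, the modified functional
\[
 \mathsf L(f):=\tfrac12\norm f^2-\varepsilon\ip{\mc Mf}f
\]
lies between $\frac14\norm f^2$ and $\norm f^2$. Along the semigroup,
\[
 \frac{\mathrm d}{\mathrm dt}\mathsf L(e^{t\mc L}f)\le-2\varepsilon\norm{\tau_+(H)^{-1/2}\Pi_ve^{t\mc L}f}^2 .
\]
Integration in time proves (i) for such $f$. Density and Fatou's lemma give the general case.

(ii) By \cite[Theorem~1]{FLL}, the semigroup decays exponentially on $L^2_0(\mu)$. So there is $u\in\Dom(\mc L)\cap L^2_0(\mu)$ with $-\mc Lu=\phi$. Write $\Sigma=\Sigma_\gamma(\phi)=\ip\phi{u_0}=\mc E(u)$. Since $\mc Lu\in\mc V_0$, Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:apriori}
 \gamma\ip{u_0}{H(\beta+H)^{-1}u_0}\le4\Sigma,\qquad \nu\norm{P_\alpha u}^2\le17\Sigma .
\end{equation}
Put $\xi=J^{1/4}\mc Fu_0$ and $\zeta=\sqrt{\pi/2}\,J^{-1/4}\mc F\phi$. By \eqref{eq:F2} and \eqref{eq:F3},
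\begin{equation}\label{eq:xizeta}
 \norm{\xi-\zeta}^2\le C\nu\norm{P_\alpha u}^2,\qquad
 \ip\xi\zeta\le\sqrt{\pi/2}\,\bigl(\Sigma+3\nu\norm{P_\alpha u}^2\bigr).
\end{equation}
Hence $\norm\xi^2+\norm\zeta^2\le C\Sigma$.

By \eqref{eq:tp} and \eqref{eq:apriori}, $\norm{\tau_+(H)^{-1/2}u_0}^2\le C\Sigma$. Therefore
\[
 \Sigma=\ip\phi{u_0}\le C\sqrt\Sigma\,\norm{\tau_+(H)^{1/2}\phi},
\]
which is the upper bound.

For the lower bound, let $h=H^{-1}\phi$. For $f\in\mc D^1$,
\[
 |\ip{\mc Lf}h|^2=|\ip{f_1}{Dh}|^2\le\gamma^{-1}\mc E(f)\,\ip\phi{H^{-1}\phi}.
\]
Letting $f$ tend to $u$ in the graph norm gives $\gamma\ip\phi{H^{-1}\phi}\le\Sigma$. Together with $\norm\zeta^2\le C\Sigma$ and \eqref{eq:tm}, this is the lower bound.

(iii) Keep $\nu=\nu_*$, but now use the filter with $\alpha=\lambda$. The bounds \eqref{eq:xizeta} remain valid, since Lemma~\ref{lem:filter} allows any shift. Put $\delta=\alpha_*/\lambda\le1$ and $\nu'=(\gamma\lambda)^{1/3}=\delta^{-1/3}\nu_*$. Let $P'_\lambda$ be defined as in \eqref{eq:ops} with $\nu'$ in place of $\nu$.

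The joint spectral calculus of $(H,N)$ gives $\norm{P_\lambda u}\le\norm{P'_\lambda u}$. Lemma~\ref{lem:shift}, applied with $\nu'$, gives $\nu'\norm{P'_\lambda u}^2\le17\Sigma$. Hence
\[
 \norm{\xi-\zeta}^2\le C\delta^{1/3}\Sigma .
\]
The first component of $\xi-\zeta$ is
\[
 J^{1/4}H(\lambda+H)^{-1}u_0-\sqrt{\pi/2}\,J^{-1/4}H(\lambda+H)^{-1}\phi .
\]
Pair it with $(1+\lambda H^{-1})J^{-1/4}\phi$, whose norm is at most $2\norm{H^{-1/4}\phi}$. The result is
\[
 \bigl|\Sigma-\sqrt{\pi/2}\,\ip\phi{J^{-1/2}\phi}\bigr|\le C\delta^{1/6}\sqrt\Sigma\,\norm{H^{-1/4}\phi}.
\]
By (ii), $\Sigma\le C\norm{H^{-1/4}\phi}^2$. On the spectral subspace where $H\ge\lambda$, we also have $0\le H^{-1/2}-J^{-1/2}\le\delta H^{-1/2}$. These two facts complete the proof. \qed

\subsection*{Proof of Corollary~\ref{cor:match}}
If $\gamma\ge\sqrt M$, then $\nu_*^2=\alpha_*=\gamma^2\ge K$. Both $\tau_\pm(\lambda)$ are then comparable to $\gamma/\lambda+\lambda^{-1/2}$, which proves (a).

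For (b), take $d=1$ and $U=\omega^2x^2/2$ with $\omega^2=\lambda/n\le M$. Let $\phi$ be the normalized Hermite polynomial of degree $n$ in $\omega x$, so that $H\phi=\lambda\phi$. The stationary process $X_t$ is Gaussian, and Mehler's formula gives
\[
 \Sigma_\gamma(\phi)=\int_0^\infty\rho(t)^n\ud t,\qquad
 \rho''+\gamma\rho'+\omega^2\rho=0,\quad\rho(0)=1,\quad\rho'(0)=0 .
\]
Wherever $\tau_+\le C\tau_-$, any admissible $n$ works, by Theorem~\ref{thm:main}(ii). We may therefore assume that $\gamma<\sqrt M$, and that either $\lambda<M$ or $M\le\lambda\le\varepsilon\alpha_*$, where $\varepsilon>0$ is a small universal constant.

If $\lambda<M$, then $n=1$ gives $\Sigma_\gamma(\phi)=\gamma/\lambda=\tau_-(\lambda)$. The choice $n=2$ gives $\Sigma_\gamma(\phi)=\gamma/\lambda+1/(2\gamma)\ge\tau_+(\lambda)/2$.

If $M\le\lambda\le\varepsilon\alpha_*$, the interval $[\lambda/M,3\lambda/M]$ contains integers $n$ of both parities. For these, $\eta:=n\gamma/\omega$ is comparable to $\lambda/\alpha_*$, so it is small. With $\Omega=(\omega^2-\gamma^2/4)^{1/2}$ and $r=e^{-\pi\gamma/(2\Omega)}$,
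\[
 \rho(t)=e^{-\gamma t/2}\Bigl(\cos\Omega t+\frac\gamma{2\Omega}\sin\Omega t\Bigr),\qquad
 \rho(t+\pi/\Omega)=-r\rho(t).
\]
On $[0,\pi/\Omega]$ we have $|\rho(t)-\cos\Omega t|\le C\eta/n$. The mean value theorem and the inequality $y\le e^{y-1}$ then give
\[
 |\rho(t)^n-\cos^n\Omega t|\le C\eta\,e^{-(n-1)(1-|\cos\Omega t|)} .
\]
The integral of the right side over $[0,\pi/\Omega]$ is at most $C\eta/\sqrt\lambda$. Thus
\[
 \Sigma_\gamma(\phi)=\frac{(1+(-1)^n)\,w_n/\Omega+O(\eta/\sqrt\lambda)}{1-(-r)^n}.
\]
For odd $n$, this is at most $C\eta/\sqrt\lambda\le C\tau_-(\lambda)$. For even $n$, we have $w_n/\Omega\ge c/\sqrt\lambda$ and $1-r^n\le C\eta$. So for small $\varepsilon$ it is at least $c/(\eta\sqrt\lambda)\ge c\,\tau_+(\lambda)$. \qed

\subsection*{Proof of Theorem~\ref{thm:avg}}
The inequalities \eqref{eq:R1} and \eqref{eq:R2} extend from the core $\mc D^1$ to $\Dom(\La)$ by lower semicontinuity. The first of them and $\norm{\mc Q}\le\sqrt{\pi/2}$ give \eqref{eq:avg}.

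To prove \eqref{eq:hmc}, let $\phi\in L^2(\mu_x)$, $u=(\nu-\La)^{-1}\phi$ and $\sigma=\ip\phi{u_0}=\nu\norm u^2$. Then $(1-\Pi_v)\La u=\nu(u-u_0)$ and $\Pi_v\La u=\nu u_0-\phi$. By \eqref{eq:R2},
\[
 \norm{J^{1/4}u_0}^2+\tfrac\pi2\norm{J^{-1/4}(\phi-\nu u_0)}^2\le(\sqrt{2\pi}+5)\sigma\le8\sigma .
\]
The upper bound follows from $\sigma\le\norm{J^{-1/4}\phi}\norm{J^{1/4}u_0}$. For the lower bound, use $\nu J^{-1/4}\le J^{1/4}$ to get
\[
 \norm{J^{-1/4}\phi}^2\le\bigl(\norm{J^{1/4}u_0}+\norm{J^{-1/4}(\phi-\nu u_0)}\bigr)^2\le\bigl(1+\tfrac2\pi\bigr)8\sigma\le14\sigma .
\]

It remains to show that $\sqrt{2\pi}$ is sharp. Fix $\chi\in C_c^\infty(\RR^d)$ with $\norm\chi^2=2$, and let
\[
 f=h_k(x)\psi(v),\qquad h_k=\chi\cos(kx_1),\qquad \psi=(\varepsilon^2+v_1^2)^{-1}.
\]
Let $k\to\infty$ with $\varepsilon>0$ fixed. Then $\norm{h_k}\to1$ and $\norm{(J-k^2)h_k}=O(k)$. Hence $\norm{(J^{1/2}-k)h_k}=O(1)$, and $\norm{J^{1/4}h_k}^2\sim k$. Similarly, $\norm{\La f}\sim k\norm{v_1\psi}$, while $\norm f\to\norm\psi$. Any admissible leading constant in \eqref{eq:avg} is therefore at least
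\[
 \frac{(\int\psi\ud\kappa)^2}{\norm\psi\,\norm{v_1\psi}} .
\]
As $\varepsilon\to0$, the quantities $\int\psi\ud\kappa$, $\norm\psi^2$ and $\norm{v_1\psi}^2$ are asymptotic to $(2\pi)^{-1/2}$ times $\pi/\varepsilon$, $\pi/(2\varepsilon^3)$ and $\pi/(2\varepsilon)$, respectively. The quotient thus tends to $\sqrt{2\pi}$. \qed

\begin{thebibliography}{99}

\bibitem{AGV} P.~Alphonse, B.~Guelmame and J.~Vovelle, \emph{A quantitative averaging lemma for spatially dependent vector fields}, arXiv:2604.15884.

\bibitem{AL} D.~Ars\'enio and N.~Lerner, \emph{An energy method for averaging lemmas}, arXiv:2006.16058.

\bibitem{BFLS} E.~Bernard, M.~Fathi, A.~Levitt and G.~Stoltz, \emph{Hypocoercivity with Schur complements}, Ann. H. Lebesgue \textbf{5} (2022).

\bibitem{BJ} F.~Berthelin and S.~Junca, \emph{Averaging lemmas with a force term in the transport equation}, J. Math. Pures Appl. \textbf{93} (2010).

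\bibitem{BKR} V.~I.~Bogachev, N.~V.~Krylov and M.~R\"ockner, \emph{Elliptic regularity and essential self-adjointness of Dirichlet operators on $\RR^n$}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. \textbf{24} (1997).

\bibitem{CLW} Y.~Cao, J.~Lu and L.~Wang, \emph{On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics}, Arch. Ration. Mech. Anal. \textbf{247} (2023).

\bibitem{DL} R.~J.~DiPerna and P.-L.~Lions, \emph{Global weak solutions of Vlasov--Maxwell systems}, Comm. Pure Appl. Math. \textbf{42} (1989).

\bibitem{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser, \emph{Hypocoercivity for linear kinetic equations conserving mass}, Trans. Amer. Math. Soc. \textbf{367} (2015).

\bibitem{EL1} A.~Eberle and F.~L\"orler, \emph{Non-reversible lifts of reversible diffusion processes and relaxation times}, Probab. Theory Related Fields, published online 2024.

\bibitem{EL2} A.~Eberle and F.~L\"orler, \emph{Relaxation times of non-reversible Markov processes}, arXiv:2607.10801.

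\bibitem{FLL} Z.~Fan, B.~Li and J.~Lu, \emph{Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method}, arXiv:2604.10068.

\bibitem{GG} P.~G\'erard and F.~Golse, \emph{Averaging regularity results for PDEs under transversality assumptions}, Comm. Pure Appl. Math. \textbf{45} (1992).

\bibitem{GLPS} F.~Golse, P.-L.~Lions, B.~Perthame and R.~Sentis, \emph{Regularity of the moments of the solution of a transport equation}, J. Funct. Anal. \textbf{76} (1988).

\bibitem{GS} M.~Grothaus and P.~Stilgenbauer, \emph{Hilbert space hypocoercivity for the Langevin dynamics revisited}, Methods Funct. Anal. Topology \textbf{22} (2016).

\bibitem{HK} D.~Han-Kwan, \emph{$L^1$ averaging lemma for transport equations with Lipschitz force fields}, arXiv:1011.6032.

\bibitem{Her} F.~H\'erau, \emph{Hypocoercivity and exponential time decay for the linear inhomogeneous relaxation Boltzmann equation}, Asymptot. Anal. \textbf{46} (2006).

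\bibitem{JLT} P.-E.~Jabin, H.-Y.~Lin and E.~Tadmor, \emph{Commutator method for averaging lemmas}, arXiv:2003.05047.

\bibitem{PSU} G.~P.~Paternain, M.~Salo and G.~Uhlmann, \emph{Invariant distributions, Beurling transforms and tensor tomography in higher dimensions}, Math. Ann. \textbf{363} (2015).

\bibitem{YWZ} X.~Ye, Y.~Wang and Z.~Zhang, \emph{Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds}, arXiv:2611.40263.

\end{thebibliography}

\end{document}
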